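# The Price of m-Sharpness in Relaxed Bayes

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sharpness-aware minimization (SAM) relaxes the Bayes objective through a Fenchel biconjugate, but in practice each small group of examples is relaxed separately, which weakens the bound. We determine the worst case for convex Lipschitz losses. With $P$ parameters and $m$ groups it is exactly $\frac P2\log m$ nats. Over all splittings of $N$ 1-Lipschitz losses under a standard Gaussian prior, it is $\frac P2\log(c\log N)+o(1)$. Here $c=P$ for diagonal posteriors, while for full covariances $c=1$ with one model output and $c\sim K/(4\log K)$ with $K$ outputs. The price is paid in uncertainty: in median regression, the relaxed posterior is asymptotically exact for groups much larger than $\sqrt N$, and overconfident by a diverging factor for groups much smaller.

## 1 Introduction

Möllenhoff & Khan (2023) obtain SAM (Foret et al., 2021) from variational Bayes by replacing the expected negative loss with its biconjugate. This is the best convex relaxation, but it requires a single adversary for the whole training set. Their algorithm, bSAM, is derived from a *sum* of biconjugates, with one term per minibatch or, under "$m$-sharpness", per part of a minibatch. They note that this loosens the bound. How much looser can it get?

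We answer this question for convex losses, with exact constants. The price initially can grow with the number of groups, but it saturates at order $\log\log N$ per parameter. The reason is that all the adversaries can be dominated by one heavy-tailed perturbation whose variance diverges only logarithmically (Theorem 1). Splitting therefore acts like a limited cooling of the posterior (Theorem 2). Logarithmic cooling also occurs for i.i.d. data from a correctly specified model (Theorem 3).

Earlier analyses of $m$-sharpness concern the dynamics and implicit bias of SAM (Andriushchenko & Flammarion, 2022; Wen et al., 2023; Luo et al., 2025). For logistic regression, splitting into single examples gives the bound of Jaakkola & Jordan (2000). It is known to be optimal among *separable* quadratic bounds (de Leeuw & Lange, 2009; Anceschi et al., 2024), and we compare it with all quadratic bounds. The unsplit problem asks for the largest Gaussian below the posterior, an object studied by Ivanov & Naszódi (2022).

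The closest comparison we know is the little Grothendieck inequality (see Khot & Naor, 2012). It treats the homogeneous losses $|x_i^\top\theta|$ and loses a factor $\pi/2$ in variance. We borrow its idea of Gaussian rounding. We also build on the fact that the one-dimensional bound of Scarf (1958) is an expectation under a Student distribution (Müller & Stoyan, 2002, Thm. 1.10.7; Das et al., 2021).

## 2 The Price of Splitting the Biconjugate

We use the prior $p=\mathcal N(0,I/\delta)$ on $\mathbb R^P$ and a loss $\ell=\sum_{i=1}^N\ell_i$. Each $\ell_i$ is convex, is $L_i$-Lipschitz, and depends on $\theta$ through at most $K\le P$ linear forms. This covers linear models, last layers and linearized networks with $K$ outputs. The choice $K=P$ allows any convex Lipschitz loss. We write
$$\kappa=\frac1{\sqrt\delta}\sum_iL_i,\qquad \Lambda=\log(1+\kappa).$$

Let $\mathcal S$ be the space of symmetric matrices, of diagonal matrices, or of multiples of $I$. The posterior is $q=\mathcal N(\omega,\Sigma)$, where $\Sigma=S^2$ and $0\prec S\in\mathcal S$. We call these the full, diagonal and isotropic families. The last two are used to derive bSAM and SAM, respectively.

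A *majorant* of a loss $\phi$ is a quadratic $Q\ge\phi$ with Hessian in $\mathcal S$. By Theorem 1 of Möllenhoff & Khan (2023), the conjugate of the expected negative loss is the smallest constant that lifts a given quadratic above the loss. Their negative biconjugate is therefore
$$F_\phi(\omega,S)=\inf\{\mathbb E_q[Q]: Q\text{ is a majorant of }\phi\}.$$
Partition the data into groups $B_1,\dots,B_m$, and put $\ell_B=\sum_{i\in B}\ell_i$ and $F_B=F_{\ell_B}$. The split relaxed-Bayes bound is
$$\mathcal L_{\rm split}=\max_q\Big\{-\sum_jF_{B_j}(\omega,S)-\mathbb D_{\rm KL}(q\,\|\,p)\Big\}=\max_{Q_1,\dots,Q_m}\log\int p\,e^{-\sum_jQ_j},\tag{1}$$
where $Q_j$ ranges over majorants of $\ell_{B_j}$. We write $\mathcal L_{\rm joint}$ for the case of one group. With $Z=\int pe^{-\ell}$, we have $\mathcal L_{\rm split}\le\mathcal L_{\rm joint}\le\log Z$. The *price* of splitting is
$$\Gamma=\mathcal L_{\rm joint}-\mathcal L_{\rm split}.$$

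The price also measures lost uncertainty. App. A shows that the optimal posteriors are unique and satisfy
$$\Big|\,\Gamma-\frac12\log\frac{\det\Sigma_{\rm joint}}{\det\Sigma_{\rm split}}\Big|\le\frac P2.\tag{2}$$
Up to a factor $e$, splitting divides the geometric mean of the covariance eigenvalues by $e^{2\Gamma/P}$.

### 2.1 From many adversaries to one via heavy tails

Call a square-integrable random vector $X$ *admissible* if $\mathbb EX=0$ and $\mathbb E[X^\top AX]=\operatorname{tr}A$ for all $A\in\mathcal S$. The standard Gaussian $G$ is an example. Moment duality (Isii, 1962; see App. A) gives
$$F_\phi(\omega,S)=\sup_{X\text{ admissible}}\mathbb E\,\phi(\omega+SX).\tag{3}$$
Variational Bayes uses $X=G$. The joint relaxation uses the worst $X$, and the split relaxation lets each group choose its own.

One constant will control the comparison. A *gauge* is a nonnegative, convex, positively homogeneous function $h$. Define
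$$W(h)=\min\{\operatorname{tr}A: A\in\mathcal S,\ h(x)^2\le x^\top Ax\ \ \forall x\},\qquad c=\sup_h\frac{W(h)}{2\,\mathbb E\,h(G)^2},$$
where the supremum is over nonzero gauges depending on at most $K$ linear forms. For the full family, $2c$ is the largest squared Gaussian cotype-2 constant in dimension $K$, with asymmetric norms allowed. App. B derives the following values.

| Posterior family | $c$ |
|---|---|
| Full, $K=1$ | $1$ |
| Full, $K\to\infty$ | $(1+o(1))\,K/(4\log K)$ |
| Diagonal or isotropic, any $K$ | $P$ |

The next theorem replaces all adversaries by one that does not depend on the data.

**Theorem 1.** *Let $\epsilon\in(0,1)$ and $\tau^2=c/(1-\epsilon^2)$. Let $R$ be independent of $G$, where the law of $R/\tau$ consists of an atom of mass $1/2$ at $14/\epsilon$ and the density $r^{-3}$ on $[1,\infty)$. Then, for every $i$, $\omega$ and $S$,*
$$F_{\ell_i}(\omega,S)\le\mathbb E\,\ell_i(\omega+RSG).\tag{4}$$

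The proof is in App. C.

For $K=1$ and the full family, the classical Student result gives (4) with $R^{-2}\sim\chi^2_2$ instead. Indeed, $\mathbb E|RG_1-k|=\sqrt{1+k^2}$ dominates $\mathbb E|X-k|$ for every standardized scalar $X$, and convex Lipschitz functions on the line are mixtures of such kinks up to affine terms. For the absolute loss this is an equality, by Scarf's formula:
$$F_{|y-x^\top\theta|}(\omega,S)=\sqrt{(y-x^\top\omega)^2+x^\top\Sigma x}.\tag{5}$$
Here "$\le$" is Cauchy–Schwarz, and a two-point residual of constant modulus attains it.

### 2.2 The worst-case price

The vector $RG$ has infinite variance, so it is not admissible. We can truncate it at a scale of order $\kappa$ with little effect on the loss, leaving a variance of about $c\log\kappa$. This leads to our main result.

**Theorem 2.** *For each of the three families and every partition into $m$ groups,*
$$\Gamma\le\frac P2\log\min\Big\{m,\ c\big(\sqrt\Lambda+21\big)^2\Big\}.\tag{6}$$
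*For $K=1$ and the full family, we also have $\Gamma\le\frac P2\log(1+\Lambda)+\frac12$.*

*Both terms in (6) are sharp. Fix $P$, $K$ and the family.*

1. *The supremum of $\Gamma$ over all problems with $m$ groups is $\frac P2\log m$.*
2. *The supremum of $\Gamma$ over all problems and partitions with $\sum_iL_i/\sqrt\delta\le\kappa$ is*
$$\frac P2\log(c\log\kappa)+o(1)\qquad\text{as }\kappa\to\infty.$$
*The same formula holds with $N$ in place of $\kappa$ for problems with $N$ 1-Lipschitz losses and $\delta=1$.*

The proof is in App. D. The extremal problems have kinks at many different distances from the mean. Each group spends its whole variance on reaching its own kinks, while a single adversary has to divide its variance among about $\log\kappa$ scales.

Consider logistic regression with $\|x_i\|\le1$, full covariance and singleton groups. Then (1) is the Jaakkola–Jordan bound, because their quadratic touches the loss at both points of a two-point law with the required moments. For $N=10^6$ and $\delta=1$, Theorem 2 shows that no Gaussian lower bound on the whole likelihood improves on it by more than $1.35P+0.5$ nats.

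The posterior family matters more than the amount of data. With one output, the worst-case cooling is of order $\log\kappa$ for full covariances and $P\log\kappa$ for diagonal ones.

## 3 A Critical Group Size for Uncertainty Estimates

We now show that the $\log\log N$ price arises without any adversarial choice of data. Consider median regression,
$$y_i=x_i^\top\theta_0+\xi_i,\qquad\ell_i(\theta)=|y_i-x_i^\top\theta|.$$
The $x_i$ are i.i.d. with $\|x_i\|\le1$ and $H=\mathbb E[x_ix_i^\top]\succ0$. The errors are i.i.d., independent of the inputs, with density $\frac12e^{-|\xi|}$. Thus $p_*=pe^{-\ell}/Z$ is the posterior of a correctly specified model. We use the full family and groups of equal size $b$, chosen independently of the data.

**Theorem 3.** *Fix $P$, $\delta$, $\theta_0$ and the input distribution, and let $N\to\infty$. The following hold in probability.*

1. *If $b/\sqrt N\to\infty$, then $\log Z-\mathcal L_{\rm split}\to0$. In particular, $\Gamma\to0$ and $\mathrm{TV}(q_{\rm split},p_*)\to0$.*
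2. *If $b/\sqrt N\to0$, put $\lambda=\log(\sqrt N/b)$. Then $\Gamma=\frac P2\log\lambda+O_p(1)$, the eigenvalues of $N\lambda\,\Sigma_{\rm split}$ are bounded away from $0$ and $\infty$, and $\mathrm{TV}(q_{\rm split},p_*)\to1$.*

The proof is in App. E. Taking $b=N$ shows that the joint relaxation is asymptotically exact here, so the failure in the second case is entirely due to splitting. For any fixed group size, the reported variance has order $1/(N\log N)$ instead of $1/N$.

The threshold comes from comparing two lengths. A group's kinks are spaced about $1/b$ apart, while the posterior has width $1/\sqrt N$. When the spacing is the larger of the two, each adversary can exploit an isolated kink.

## 4 Discussion

We have quantified the difference between the biconjugate of a sum and the sum of the biconjugates. For convex losses, splitting cools the posterior by at most a logarithmic factor times a geometric constant, and this is attained. The constant is much smaller for full covariances than for diagonal ones when there are few outputs, which gives a reason to use richer posteriors together with small groups.

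Our results concern the exact objective (1). The bSAM iteration makes further approximations, and we do not explain the gains in test accuracy observed with $m$-sharpness. Convexity cannot simply be dropped, since two nonconvex losses can already have an unbounded price (App. D.3). An extension to deep networks would have to use their structure.

## References

- N. Anceschi, C. Castiglione, T. Rigon, G. Zanella, D. Durante. Optimal and computationally tractable lower bounds for logistic log-likelihoods. arXiv:2410.10309, 2024.
- M. Andriushchenko, N. Flammarion. Towards understanding sharpness-aware minimization. *ICML*, 2022.
- B. Das, A. Dhara, K. Natarajan. On the heavy-tail behavior of the distributionally robust newsvendor. *Operations Research*, 2021.
- J. de Leeuw, K. Lange. Sharp quadratic majorization in one dimension. *Comput. Statist. Data Anal.*, 2009.
- P. Foret, A. Kleiner, H. Mobahi, B. Neyshabur. Sharpness-aware minimization for efficiently improving generalization. *ICLR*, 2021.
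- K. Isii. On sharpness of Tchebycheff-type inequalities. *Ann. Inst. Statist. Math.*, 1962.
- G. Ivanov, M. Naszódi. Functional John ellipsoids. *J. Funct. Anal.*, 2022.
- T. Jaakkola, M. Jordan. Bayesian parameter estimation via variational methods. *Statistics and Computing*, 2000.
- S. Khot, A. Naor. Grothendieck-type inequalities in combinatorial optimization. *Comm. Pure Appl. Math.*, 2012.
- M. Ledoux, M. Talagrand. *Probability in Banach Spaces*. Springer, 1991.
- H. Luo, M. Harandi, D. Phung, T. Le. Unveiling m-sharpness through the structure of stochastic gradient noise. *NeurIPS*, 2025.
- T. Möllenhoff, M. E. Khan. SAM as an optimal relaxation of Bayes. *ICLR*, 2023.
- A. Müller, D. Stoyan. *Comparison Methods for Stochastic Models and Risks*. Wiley, 2002.
- D. Pollard. Asymptotics for least absolute deviation regression estimators. *Econometric Theory*, 1991.
- H. Scarf. A min-max solution of an inventory problem. In *Studies in the Mathematical Theory of Inventory and Production*, 1958.
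- N. Tomczak-Jaegermann. *Banach–Mazur Distances and Finite-Dimensional Operator Ideals*. Longman, 1989.
- K. Wen, T. Ma, Z. Li. How does sharpness-aware minimization minimize sharpness? *ICLR*, 2023.

# Appendix

## A Derivation of the Moment Form and of Eq. (2)

**Moment form.** An affine change of variables reduces (3) to $\omega=0$, $S=I$. Every majorant satisfies $\mathbb E\phi(X)\le\mathbb EQ(X)=\mathbb EQ(G)$, which gives one inequality.

For the other, let $\mathsf T(x)=(x,\Pi_{\mathcal S}(xx^\top))$, where $\Pi_{\mathcal S}$ is the orthogonal projection onto $\mathcal S$. The function $w(\mu)=\sup\{\mathbb E\phi(X):\mathbb E\mathsf T(X)=\mu\}$ is concave, never $+\infty$, and finite near $(0,I)$. Hence there is an affine $\alpha\ge w$ with equality at $(0,I)$. Testing on point masses shows that $Q=\alpha\circ\mathsf T$ is a majorant, and $\mathbb EQ(G)=w(0,I)$. This proves (3) and shows that optimal majorants exist.

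By (3), $F_\phi$ is subadditive in $\phi$. For convex $\phi$, it is also convex in $(\omega,S)$ and at least $\phi(\omega)$.

**The optimal posterior.** Put
$$V(\theta)=\ell(\theta)+\tfrac\delta2\|\theta\|^2,\qquad U(\omega,S)=\sum_jF_{B_j}(\omega,S)+\tfrac\delta2\big(\|\omega\|^2+\operatorname{tr}S^2\big).$$
The first objective in (1) equals
$$-U(\omega,S)+\log\det(\sqrt\delta S)+P/2.\tag{7}$$
It is strictly concave and tends to $-\infty$ at the boundary and at infinity, so it has a unique maximizer.

Majorants of convex functions are convex. For fixed majorants, the best $q$ is therefore the member of the family proportional to $pe^{-\sum_jQ_j}$, which gives the second form of (1). The maximizer has this form for its own optimal majorants. In particular, it satisfies $\Sigma\preceq I/\delta$.

Let $V_*=V(\theta_*)$ be the minimum of $V$. We claim that, at the maximizer,
$$V_*+P/2\le U(\omega,S)\le V_*+P.\tag{8}$$
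The left inequality holds because $U$ is the mean of the quadratic $\sum_jQ_j+\frac\delta2\|\cdot\|^2\ge V$ under its own Gaussian, and this mean is its minimum plus $P/2$.

For the right inequality, $u(t)=U(\theta_*+t(\omega-\theta_*),tS)$ is convex on $[0,\infty)$ with $u(0)=V_*$. Since $t=1$ minimizes $u(t)-P\log t$, we have $P\in\partial u(1)$, and so $u(1)\le u(0)+P$.

Applying (7) and (8) to the joint and split problems gives (2).

## B Derivation of the Constant c

A gauge can be written as $h(x)=\max_{y\in\mathcal Y}\langle y,x\rangle$ with $\mathcal Y$ compact and $0\in\mathcal Y$. Its Lipschitz constant is $\sigma=\max_{\mathcal Y}\|y\|$. With $s=\mathbb Eh(G)^2$, we have
$$\sigma^2\le2s,\qquad\mathbb Eh(G)^4\le9s^2,\qquad\mathbb Eh(G)\ge\sqrt s/3.\tag{9}$$
The first bound follows from $h\ge\langle y,\cdot\rangle_+$. The second follows by applying the Gaussian Poincaré inequality $\operatorname{Var}f(G)\le\mathbb E\|\nabla f(G)\|^2$ to $h^2$. The third follows from the second by Hölder's inequality.

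**Diagonal and isotropic families.** The choice $A=\sigma^2I$ and (9) give $c\le P$. For $h=(\mathbf 1^\top x)_+$, testing at $x=\mathbf 1$ gives $W\ge P^2$, while $s=P/2$. Thus $c=P$.

**Full family.** Compressing $A$ to the subspace on which $h$ depends, or extending it by zero, lets us work in $\mathbb R^K$. As above, $c\le K$. The gauge $(x_1)_+$ gives $c\ge1$, so $c=1$ when $K=1$.

For $h=\max(0,x_1,\dots,x_K)$, testing at the coordinate vectors gives $W\ge K$, while $s\sim2\log K$. Hence $c\ge(1-o(1))K/(4\log K)$.

For the matching upper bound we use a greedy selection of Dvoretzky–Rogers type, a standard tool in the study of cotype (see Tomczak-Jaegermann, 1989). Normalize $s=1$. Choose $y_j\in\mathcal Y$ at maximal distance $d_j$ from the span of $y_1,\dots,y_{j-1}$, so that $\sqrt2\ge d_1\ge d_2\ge\cdots$. Let $\Pi_j$ project onto the span of $y_1,\dots,y_j$, and put $\gamma_r=\mathbb E\max_{k\le r}|G_k|$. We claim that
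$$d_{j+r}\,\gamma_r\le1+d_{j+1}.\tag{10}$$

The function $\tilde h(x)=h((I-\Pi_j)x)$ is $d_{j+1}$-Lipschitz, and $\mathbb E\tilde h(G)\le1$ by Jensen's inequality. The Poincaré inequality then gives
$$\mathbb E\max\{\tilde h(G),\tilde h(-G)\}=\mathbb E\tilde h(G)+\tfrac12\mathbb E|\tilde h(G)-\tilde h(-G)|\le1+d_{j+1}.$$
This maximum dominates $\max_{j<k\le j+r}|\zeta_k|$, where $\zeta_k=\langle(I-\Pi_j)y_k,G\rangle$. Given its predecessors, $\zeta_k$ is Gaussian with standard deviation $d_k\ge d_{j+r}$. Therefore $\Pr(\max_k|\zeta_k|\le t)\le\Pr(d_{j+r}|G_1|\le t)^r$, which proves (10).

Take $r=\lceil K/\log^2K\rceil$, so that $\gamma_r\sim\sqrt{2\log K}$. With $j=0$, (10) gives $d_r=o(1)$. With $j=r$, it then gives $d_{2r}\le(1+o(1))/\sqrt{2\log K}$, uniformly in $h$.

Finally, $h(x)\le d_1\|\Pi_{2r}x\|+d_{2r}\|x\|$. Using $(\alpha+\beta)^2\le\alpha^2/t+\beta^2/(1-t)$ and optimizing over $t\in(0,1)$, we get
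$$W(h)\le\big(d_1\sqrt{2r}+d_{2r}\sqrt K\big)^2\le(1+o(1))\frac K{2\log K}.$$

## C Proof of Theorem 1

Let $\phi(x)$ be $\ell_i(\omega+Sx)$ minus a supporting affine function at $0$. Then $\phi$ is convex, Lipschitz and nonnegative, vanishes at $0$, and depends on at most $K$ linear forms. An admissible $X$ and the vector $RG$ are both centered, so it suffices to prove $\mathbb E\phi(X)\le\mathbb E\phi(RG)$.

For $t>0$, let $g_t$ be the gauge with $\{g_t\le1\}=\{\phi\le t\}$, and put $s(t)=\mathbb Eg_t(G)^2$. The function $s$ is nonincreasing and is $O(t^{-2})$.

**Bounding the adversary.** For $a>0$, define
$$h_a(x)^2=\int_0^\infty(\phi(rx)-a)_+\frac{dr}{r^3}=\frac12\int_a^\infty g_t(x)^2\,dt.$$
The equality holds because $\phi(rx)>t$ exactly when $rg_t(x)>1$. The function $h_a^2$ is convex and positively homogeneous of degree two, so $h_a$ is a gauge. It depends on the same linear forms as $\phi$.

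We claim that $(\phi-a)_+\le h_a^2/2$. Suppose $\phi(x)>a$. A supporting line at $r=1$ gives $(\phi(rx)-a)_+\ge w(r-u)_+$ for $r\ge0$, with equality at $r=1$, for some $w>0$ and $u\in(0,1)$. Integrating proves the claim:
$$h_a(x)^2\ge\frac w{2u}\ge2w(1-u)=2(\phi(x)-a).$$
By admissibility and the definition of $c$, we have $\mathbb Eh_a(X)^2\le W(h_a)\le2c\,\mathbb Eh_a(G)^2$. Hence
$$\mathbb E\phi(X)\le a+\frac c2\int_a^\infty s(t)\,dt.\tag{11}$$
This extends to $a=0$ by monotone convergence. We choose
$$a=\inf\{t>0:\tau^2s(t)\le4\epsilon^2/9\}.$$
The two parts of the law of $R$ will cover the two terms of (11).

**The atom.** Convexity gives $\phi\ge t(g_t-1)$. For $0<t<a$, (9) gives $\tau\,\mathbb Eg_t(G)\ge2\epsilon/9$, and so
$$\tfrac12\mathbb E\phi(14\tau G/\epsilon)\ge\tfrac t2\big(\tfrac{28}9-1\big)\ge t.$$
The atom therefore contributes at least $a$ to $\mathbb E\phi(RG)$.

**The tail.** Using $\min(1,z)\ge z-z^2/4$ and (9),
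$$\begin{aligned}\int_1^\infty\mathbb E\phi(\tau rG)\frac{dr}{r^3}&=\frac12\int_0^\infty\mathbb E\min\{1,\tau^2g_t(G)^2\}\,dt\\&\ge\frac12\int_a^\infty\tau^2s(t)\Big(1-\frac94\tau^2s(t)\Big)dt\ \ge\ \frac c2\int_a^\infty s(t)\,dt.\end{aligned}$$
Adding the two contributions and comparing with (11) completes the proof. ∎

## D Proof of Theorem 2

### D.1 Upper bounds

Let $(\omega,S)$ be optimal for the joint problem. For $C\ge1$, replacing $S$ by $S/\sqrt C$ increases the KL term by at most $\frac P2\log C$. Therefore
$$\sum_jF_{B_j}(\omega,S/\sqrt C)\le F_\ell(\omega,S)+E\quad\Longrightarrow\quad\Gamma\le\frac P2\log C+E.\tag{12}$$

**The bound in $m$.** If $X_1,\dots,X_m$ are independent and admissible, so is $X=\sum_jX_j/\sqrt m$. Jensen's inequality, conditionally on $X_j$, gives
$$\mathbb E\ell_{B_j}(\omega+SX_j/\sqrt m)\le\mathbb E\ell_{B_j}(\omega+SX).$$
Summing and taking suprema proves the premise of (12) with $C=m$ and $E=0$.

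**The bound in $\kappa$.** Apply Theorem 1 with $\epsilon^2=10/(\sqrt\Lambda+20)$, so that $\tau^2\le2c$. Put $M=1+\kappa$. Obtain $\bar R$ by capping the continuous part of $R$ at $\tau M$ and leaving the atom unchanged. Then $\mathbb E(R-\bar R)=\tau/(2M)$ and
$$\mathbb E\bar R^2=\tau^2\Big(\frac{98}{\epsilon^2}+\Lambda+\frac12\Big)\le c\,\frac{\sqrt\Lambda+20}{\sqrt\Lambda+10}\big(\Lambda+10\sqrt\Lambda+200\big)\le c(\sqrt\Lambda+20)^2=:C.$$
The vector $\bar RG/\sqrt C$ becomes admissible after adding an independent centered Gaussian. By Jensen's inequality, $\mathbb E\ell(\omega+\bar RSG/\sqrt C)\le F_\ell(\omega,S)$.

Now use subadditivity, (4), the Lipschitz bounds and $\|S\|\le\delta^{-1/2}$:
$$\sum_jF_{B_j}(\omega,S/\sqrt C)\le\mathbb E\ell(\omega+RSG/\sqrt C)\le F_\ell(\omega,S)+\frac{\kappa\sqrt P\,\tau}{2M\sqrt C}.$$
The last term is at most $P/(\sqrt\Lambda+21)\le P\log\frac{\sqrt\Lambda+21}{\sqrt\Lambda+20}$. Inserting this into (12) gives (6).

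**One output.** Take $R^{-2}\sim\chi_2^2$ and $\bar R=\min(R,M)$. Since $\Pr(R>r)\le1/(2r^2)$, we have $\mathbb E\bar R^2\le1+\Lambda$ and $\mathbb E(R-\bar R)\le1/(2M)$. Each $\ell_i$ varies along a single direction, so its truncation error is at most $L_i/(2M\sqrt\delta)$. The same argument gives (12) with $C=1+\Lambda$ and $E=1/2$.

### D.2 Lower bounds

We need two observations. First, for every gauge $h$ and all $t,v>0$,
$$F_{(h-t)_+}(0,\sqrt vI)\ge\frac{v\,W(h)\,t}{4t^2+vW(h)}.\tag{13}$$
To prove this, write a majorant as $Q(x)=z^2+w^\top x+x^\top Ax$ with $z\ge0$. Since $Q\ge0$, we have $|w^\top x|\le2z\sqrt{x^\top Ax}$, and thus $\sqrt{Q(x)}\le z+\sqrt{x^\top Ax}$. Wherever $h(x)=2t$, we have $Q(x)\ge t$. By homogeneity,
$$x^\top Ax\ge\frac{(\sqrt t-z)_+^2}{4t^2}\,h(x)^2\qquad\text{for all }x.$$
Hence $\mathbb E_qQ\ge z^2+vW(h)(\sqrt t-z)_+^2/(4t^2)$, and minimizing over $z$ gives (13).

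Second, suppose that the list of group losses is invariant under signed permutations of the coordinates. By uniqueness, the split posterior is then $\mathcal N(0,vI)$ with $v\le1/\delta$. Suppose also that
$$\ell(\theta)\le\frac\alpha2\|\theta\|^2\ \text{ for all }\theta,\qquad\sum_jF_{B_j}(0,\sqrt vI)\ge\frac\beta2Pv\ \text{ for all }v\le1/\delta.$$
Then (1) gives $\mathcal L_{\rm joint}\ge-\frac P2\log(1+\alpha/\delta)$ and $\mathcal L_{\rm split}\le-\frac P2\log(1+\beta/\delta)$, so
$$\Gamma\ge\frac P2\log\frac{\beta+\delta}{\alpha+\delta}.\tag{14}$$

**Sharpness in $m$.** Let $t_j=T^j$ with $T>1$. Group $j$ consists of the $P$ losses $t_j(|\theta_k|-t_j)_+$, $k\le P$. For $z\ne0$ and $u_j=t_j/|z|$,
$$\sum_jt_j(|z|-t_j)_+=z^2\sum_ju_j(1-u_j)_+\le z^2\Big(\frac14+\frac1{T-1}\Big).$$
Here the largest $u_j<1$ contributes at most $1/4$, and the smaller ones are bounded by a geometric series. We may thus take $\alpha=\frac12+\frac2{T-1}$.

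Using independent coordinates in (3), and (13) in dimension one, we may take $\beta=2m/(4+\delta^{-1}T^{-2})$. Letting $T\to\infty$ and then $\delta\to0$ in (14) proves the first claim.

**Sharpness in $\kappa$.** Fix $\eta\in(0,1)$. We choose a list of gauges $h_1,\dots,h_n$, each depending on at most $K$ linear forms, which is invariant under signed permutations and satisfies
$$\mathbb Eh_k(G)^2=P,\qquad W(h_k)=W\ge2(1-\eta)cP,\qquad\frac1n\sum_kh_k(x)^2\le(1+\eta)\|x\|^2.$$
For the diagonal and isotropic families, take $\sqrt2(s^\top x)_+$ for all $s\in\{\pm1\}^P$.

For the full family, take a nearly extremal $h$ with $\mathbb Eh(G)^2=P$. The average of $h(Ox)^2$ over Haar-distributed orthogonal $O$ is $\|x\|^2$. By the law of large numbers and equicontinuity, a finite average approximates this uniformly on the sphere. Composing each of these finitely many gauges with all signed permutations gives the list.

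Let $\delta=\eta$, and use singleton groups with losses
$$\tfrac1n(h_k(\theta)-t)_+,\qquad k\le n,\quad t=1,\dots,T.$$
Since $\sum_{t\ge1}(z-t)_+\le z^2/2$, we may take $\alpha=1+\eta$. By (13), we may take
$$\beta=\frac2P\sum_{t=1}^T\frac{Wt}{4t^2+W/\eta}\ge(1-\eta)c\log T-O(1)\qquad(T\to\infty).$$
By (9), $\sum_iL_i/\sqrt\delta\le T\sqrt{2P/\eta}$, so $T=\lfloor\kappa\sqrt{\eta/(2P)}\rfloor$ is allowed. Then (14) gives
$$\Gamma\ge\frac P2\log(c\log\kappa)+\frac P2\log\frac{1-\eta}{1+2\eta}-o(1).$$
As $\eta$ is arbitrary, this matches (6).

For the statement in $N$, the upper bound follows from $\kappa\le N$. For the lower bound, rescale $\theta$ so that $\delta=1$, and repeat the list until $n\ge\sqrt{2P/\eta}$. Each loss is then 1-Lipschitz. Take $T=\lfloor N/n\rfloor$ and pad with zero losses. ∎

### D.3 The role of convexity

Take $P=\delta=1$ and two groups with losses $a(1\pm\cos\theta)$, where $a>0$. Then $\mathcal L_{\rm joint}=-2a$.

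Suppose both majorants have second derivative at most $a/200$. Each $\sqrt{Q_j}$ is then $\sqrt a/20$-Lipschitz, and it is at least $\sqrt{2a}$ somewhere within distance $\pi$ of every point. This forces $Q_1+Q_2\ge3a$. In the remaining case, $Q_1+Q_2\ge2a$ has second derivative at least $a/200$. The second form of (1) now gives $\Gamma\ge\frac12\log(1+a/200)$. Since $m=2$ and $\kappa=2a$, both bounds in (6) fail for large $a$.

## E Proof of Theorem 3

Put $u=\theta-\theta_0$ and $s_i=\operatorname{sign}\xi_i$. Then
$$\ell_i(\theta)=|\xi_i|-s_ix_i^\top u+\phi_i(u),\qquad\phi_i(u)=2(s_ix_i^\top u-|\xi_i|)_+.$$
With $z=x_i^\top u$, we have $\mathbb E[\phi_i(u)\mid x_i]=|z|-1+e^{-|z|}\le z^2/2$. Also, $g=\sum_is_ix_i=O_p(\sqrt N)$. Below, $C$ denotes constants independent of $N$ and $b$.

### E.1 The exact posterior

The convex function $\Phi_N(w)=\sum_i\phi_i(w/\sqrt N)$ has mean tending to $\frac12w^\top Hw$ and variance $O(N^{-1/2})$. For random convex functions, pointwise convergence in probability implies uniform convergence in probability on compact sets (Pollard, 1991).

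Fix $\rho>0$. Convexity and $\Phi_N(0)=0$ then give $\Phi_N(w)\ge\frac14\lambda_{\min}(H)\rho\|w\|$ for all $\|w\|\ge\rho$, with probability tending to one. Taking $\rho$ large controls the tails of the integral defining $Z$, and we obtain
$$\log Z=-\ell(\theta_0)+\log p(\theta_0)-\frac12\log\det\frac{NH}{2\pi}+\frac{g^\top H^{-1}g}{2N}+o_p(1).\tag{15}$$
The same estimates show that $V_*=\ell(\theta_0)+O_p(1)$, that $\{V\le V_*+P\}$ lies within $O_p(N^{-1/2})$ of $\theta_0$, and that $\sup p_*=O_p(N^{P/2})$.

### E.2 A majorant for one group

For $\eta>0$, define
$$Y_B=\sup_u\Big\{\sum_{i\in B}\phi_i(u)-\frac b2u^\top(H+2\eta I)u\Big\}\ge0.$$
We will show that
$$\mathbb EY_B\le C_\eta/b.\tag{16}$$

Let $\Delta(r)=\sup_{\|u\|\le r}|\sum_{i\in B}(\phi_i-\mathbb E\phi_i)(u)|$. On this ball, $\phi_i/2$ is a 1-Lipschitz function of $1_{\{|\xi_i|\le r\}}x_i^\top u$ that vanishes at zero. For such functions $\psi_i$, independent random signs $\varepsilon_i$, and $t$ ranging over a bounded set, the contraction inequality (Ledoux & Talagrand, 1991, Thm. 4.12) gives
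$$\mathbb E\sup_t\Big|\sum_i\varepsilon_i\psi_i(t_i)\Big|^6\le2^6\,\mathbb E\sup_t\Big|\sum_i\varepsilon_it_i\Big|^6.$$
The count $n_r=\#\{i\in B:|\xi_i|\le r\}$ is binomial with mean at most $br$. For $r\ge1/b$, symmetrization, contraction and Khintchine's inequality yield
$$\mathbb E\Delta(r)^6\le Cr^6\,\mathbb E\Big\|\sum_{i\in B}\varepsilon_i1_{\{|\xi_i|\le r\}}x_i\Big\|^6\le Cr^6\,\mathbb En_r^3\le Cb^3r^9.$$
Splitting space into shells with radii $r_k=2^k/b$, we have
$$Y_B\le\Delta(r_0)+\sum_{k\ge1}\big(\Delta(r_k)-\eta br_k^2/4\big)_+.$$
The first term has mean at most $C/b$. Since $(\Delta-z)_+\le\Delta^6/z^5$ for $z>0$, the $k$-th summand has mean at most $C_\eta2^{-k}/b$. This proves (16).

### E.3 Large groups

Use the majorants
$$Q_B=\sum_{i\in B}(|\xi_i|-s_ix_i^\top u)+Y_B+\frac b2u^\top(H+2\eta I)u.$$
By (16), $\mathbb E\sum_BY_B\le C_\eta N/b^2\to0$. Gaussian integration in (1) therefore bounds $\mathcal L_{\rm split}$ from below by the right side of (15), with $H+2\eta I$ in place of $H$. Since $\eta$ is arbitrary, $\log Z-\mathcal L_{\rm split}\to0$.

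By App. A, $e^{\mathcal L_{\rm split}}q_{\rm split}\le Zp_*$ pointwise. Hence $\mathrm{TV}(q_{\rm split},p_*)\le1-e^{\mathcal L_{\rm split}}/Z\to0$. The case $b=N$ also gives
$$\mathcal L_{\rm joint}=-\ell(\theta_0)-\tfrac P2\log N+O_p(1).\tag{17}$$

### E.4 Small groups

**A lower bound on the objective.** Evaluate (1) at $\mathcal N(\theta_0,vI)$ with $v=1/(N\lambda)$. We bound $\sum_BF_B-\ell(\theta_0)$ by subadditivity, treating the examples with $|\xi_i|\le1/b$ one at a time.

By (5), each of these contributes at most $v/(|\xi_i|+\sqrt v)$. Their expected total is at most $Nv\log(1+1/(b\sqrt v))=O(1)$.

In each group, the sum of the remaining $\phi_i$ vanishes for $\|u\|\le1/b$. Taking $\eta=1$, it is everywhere at most $Y_B+2b\|u\|^2$, and hence at most $(b^2Y_B+2b)\|u\|^2$. By (16), these terms contribute $O(Nv)$ in expectation.

The KL term is $\frac P2\log(N\lambda)+O(1)$, so
$$\mathcal L_{\rm split}\ge-\ell(\theta_0)-\tfrac P2\log(N\lambda)-O_p(1).\tag{18}$$

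**An upper bound on the covariance.** Let $(\omega,\Sigma)$ be the split optimum. By (8), $V(\omega)\le V_*+P$ and
$$\sum_B\big(F_B(\omega,S)-\ell_B(\omega)\big)\le P.\tag{19}$$
By App. E.1, the event $\|\omega-\theta_0\|\le\rho/\sqrt N$ has limiting probability arbitrarily close to one if the constant $\rho\ge1$ is large. We work on this event.

In each group, select the first $i$ with $|\xi_i|\in[\rho/\sqrt N,1/b]$ and set $D_B=x_ix_i^\top/|\xi_i|$. Set $D_B=0$ if there is none. Let $a$ be a top unit eigenvector of $\Sigma$, and put $\sigma^2=\min\{\|\Sigma\|,1/N\}$.

The selected example has $|y_i-x_i^\top\omega|\le2|\xi_i|$ and $\sigma\le|\xi_i|$. Moreover, $x_i^\top\Sigma x_i\ge\sigma^2(a^\top x_i)^2$. Apply (5) to this example and Jensen's inequality to the rest of its group. Since $\sqrt{r^2+w}-|r|\ge w/(2|r|+\sqrt w)$, we get
$$F_B(\omega,S)-\ell_B(\omega)\ge\frac{\sigma^2}5\,a^\top D_Ba.\tag{20}$$

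Unconditionally, the matrices $D_B$ are independent. Each example falls in the selection interval with probability at most $1/b$, so
$$\mathbb ED_B\succeq\frac be\,H\int_{\rho/\sqrt N}^{1/b}\frac{e^{-t}}t\,dt\succeq\frac b{e^2}(\lambda-\log\rho)H,\qquad\mathbb E\|D_B\|_F^2\le b\sqrt N.$$
By Chebyshev's inequality, $\sum_BD_B\succeq N\lambda H/8$ with probability tending to one. Combining this with (19) and (20) gives $\sigma^2\le C/(N\lambda)$. This is eventually smaller than $1/N$, so $\|\Sigma\|\le C/(N\lambda)$.

**Conclusion.** By (7), (8) and App. E.1,
$$\mathcal L_{\rm split}=-\ell(\theta_0)+\tfrac12\log\det\Sigma+O_p(1).$$
Together with (18), this gives $\log\det(N\lambda\Sigma)\ge-O_p(1)$. The eigenvalues of $N\lambda\Sigma$ are bounded above, so they are also bounded away from zero in probability. Comparing with (17) gives $\Gamma=\frac P2\log\lambda+O_p(1)$.

Finally, consider the ball of radius $N^{-1/2}\lambda^{-1/4}$ around $\omega$. Its mass under $q_{\rm split}$ tends to one, while its mass under $p_*$ is $O_p(\lambda^{-P/4})$. Hence $\mathrm{TV}(q_{\rm split},p_*)\to1$. ∎
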